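# The Price of Response-Free Imputation for Block-Missing Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression based on pairwise covariances has effective sample size $n_2$, the smallest number of subjects in whom two modalities are observed together. We ask whether the same accuracy is available from a completed predictor matrix that keeps the observed entries and is built without the response. We consider $p$ Gaussian predictors in a fixed number of equally large modalities, with covariance eigenvalues bounded below but not above. Suppose that each of the $n$ subjects lacks at most one modality, the incomplete groups have sizes of order $n$ and cover all pairs of modalities, and $n^{2/3}\le p\le e^{cn}$. We prove that the minimax error which imputation introduces into the least squares score has order
$$\min\{(\log p/n_c)^{1/2},\ (\log p/n_2)^{1/4}\},$$
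where $n_c$ is the number of complete cases. When $n_c=0$, least squares on the true support has worst-case error at least of order $n^{-1/4}$ after any such imputation, although pairwise covariances give $n^{-1/2}$. The same bound holds in $\ell_1$ norm for the Lasso with any tuning, provided its falsely selected columns have norm $O(\sqrt n)$. An explicit imputation attains the minimax score error without any sparsity or low-rank assumption on the covariance.

**Keywords:** Block-missing; Calibration; Imputation; Lasso; Minimax lower bound.

## 1. Introduction

Studies that combine imaging, genetic and laboratory measurements seldom obtain every modality from every participant. Each pair of modalities may be observed in many subjects while few subjects, or none, are complete. Such data are often imputed once, and the completed matrix is then used for responses that were not available to the imputer (Meng 1994).

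Yu, Li, Shen and Liu (2019) avoid imputation. Their method, DISCOM, inserts pairwise covariance estimates into the Lasso criterion. For bounded sparsity and coefficients, their error bound is $\sqrt{\log p/n_2}$, where $n_2$ is the smallest pairwise overlap. They compare DISCOM with complete-case analysis theoretically, but with imputation only numerically. This leaves open whether a better imputation would remove its advantage.

Later work suggests that it might. Chandrasekher, El Alaoui and Montanari (2020) prove that imputing the true conditional mean preserves the usual Lasso rate. They also obtain root-$n$ rates, up to logarithmic and sparsity factors, with an estimated conditional mean. Those results assume independently missing entries and an autoregressive or sparse graphical model. Risebrow and Berrett (2026) determine minimax rates over all estimators for block-missing data. In low dimensions with bounded eigenvalues, their optimal estimator imputes and reweights. In high dimensions they use a Dantzig selector, following Wang et al. (2019). Xue and Qu (2021) and Xue, Ma and Li (2021) combine several partial imputations through estimating equations. Lower bounds over all estimators cannot separate imputation from direct methods, and we know of no earlier result that separates them by a power of the sample size in this setting.

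In this article, we prove such a separation and determine its size. For Gaussian predictors and the designs described in the abstract, the effective sample size of the best response-free imputation, measured by its score error, is
$$n_c+\sqrt{n_2\log p}.$$
The lower bound uses a factor model that satisfies the tail, restricted eigenvalue and irrepresentable conditions of Yu et al. It places no restriction on computation. The upper bound combines incomplete subjects into artificial complete cases, and holds for every Gaussian correlation matrix and every design with $n_2\gtrsim\log p$.

Section 2 presents the criterion, the example and the imputation method. Section 3 states the results, Section 4 applies them to two designs, and Section 5 concludes. Proofs are in the Appendix.

## 2. Motivation and Methodology

We write $\|\cdot\|_{\max}$ for the largest absolute entry and $\mathbf X_j$ for the $j$th column of $\mathbf X$. Throughout, $p\ge3$ and $L=\log p$.

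### 2.1. Motivation

The rows $x_1,\dots,x_n$ of $\mathbf X$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ has unit diagonal. The predictors form $K\ge2$ modalities, and $x^{(k)}$ is the part of $x$ in modality $k$. The *pattern* of a subject is its set of observed modalities, which is nonempty and nonrandom. Let $I_S$ be the set of subjects with pattern $S$. Let $n_c$ count the complete subjects, and let $n_2$ be the minimum, over pairs of modalities, of the number of subjects observing both. The response is
$$Y=\mathbf X\beta^0+\varepsilon,$$
where $\varepsilon\sim N(0,\mathbf I_n)$ is independent of $\mathbf X$. The support of $\beta^0$ is $J$, and $s=|J|\ge1$.

An *imputation* is any matrix $\hat{\mathbf X}$ that agrees with $\mathbf X$ on the observed entries and is a measurable function of those entries and of independent random numbers. It does not use $Y$. Define
$$M_S=\frac1n\sum_{i\in I_S}\hat x_i(x_i-\hat x_i)^T,\qquad M=\sum_SM_S .$$
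The least squares score at the true coefficient vector is
$$n^{-1}\hat{\mathbf X}^T(Y-\hat{\mathbf X}\beta^0)=M\beta^0+n^{-1}\hat{\mathbf X}^T\varepsilon. \tag{1}$$
We call $\Delta=\|M\|_{\max}$ the *defect*, and $\Delta_+=\sum_S\|M_S\|_{\max}\ge\Delta$ the *patternwise defect*. Thus $\Delta$ is the largest value of $\|M\beta^0\|_{\max}$ over $\|\beta^0\|_1\le1$.

The analysis of Chandrasekher et al. rests on the fact that $EM=0$ for the true conditional mean. For the pairwise estimates $\tilde\Sigma$ and $\tilde C$ of Yu et al., the counterpart of (1) is $\tilde C-\tilde\Sigma\beta^0$. Its max norm is $O_p(\sqrt{L/n_2})$ when $\|\beta^0\|_1$ is bounded. We compare this with
$$r_n=\Big(\frac{L}{n_c+\sqrt{n_2L}}\Big)^{1/2}\asymp\min\Big\{\Big(\frac L{n_c}\Big)^{1/2},\Big(\frac L{n_2}\Big)^{1/4}\Big\}.$$

### 2.2. A Factor Example

Fix a pattern $S$ with $a=|S|\ge2$ and a modality $l\notin S$. Let $(F_k)_{k\in S}$ be jointly normal, with mean zero, unit variances and common correlation $-1/(a-1)$, so that $\sum_kF_k=0$. A *cell* of width $d$ consists of $d$ predictors $X_{k1},\dots,X_{kd}$ in each modality $k\in S$ and one predictor $Z$ in modality $l$:
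$$X_{kr}=\frac{F_k+e_{kr}}{\sqrt2},\qquad V=\frac1{\sqrt{ad}}\sum_{k,r}e_{kr},\qquad Z=\rho V+\sqrt{1-\rho^2}\,e_0. \tag{2}$$
Here $0\le\rho\le1/2$, and the $e$'s are standard normal, independent of each other and of $F$.

The covariance matrix of $((e_{kr}),Z)$ has smallest eigenvalue $1-\rho$. Hence that of the cell has smallest eigenvalue at least $1/4$. The factors cancel in the average of the $X_{kr}$:
$$W=\frac1{ad}\sum_{k,r}X_{kr}=\delta V,\qquad \delta=(2ad)^{-1/2}.$$

Informally, the imputer faces two choices for subjects with pattern $S$. If $\hat Z$ ignores $V$, its residual has covariance of order $d^{-1/2}$ with the observed predictors. If $\hat Z$ uses $V$, then making it orthogonal to its own residual requires knowledge of $\rho$. But the factors hide $V$ in subjects who observe only part of $S$. If nobody observes all of $S\cup\{l\}$, then $\rho$ is known only to accuracy $\sqrt{d/n}$. At $d=\sqrt n$, both errors have order $n^{-1/4}$.

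### 2.3. Training Pairs

We now construct an imputation. Each incomplete group $I_S$ is split into $\lceil |I_S|/m\rceil$ batches of size at most $m$, which are treated separately. Consider a subject with observed part $x_S$ and missing part $z$. We assign it an input $u$ and a training pair $(u',z')$ built from other subjects, called donors. Donors are distinct within a batch and may be reused across batches.

*Case 1: $n_c\ge\sqrt{n_2L}$.* Set $m=n_c$, $R=1$ and $u=x_S$. Let $(u',z')$ be the corresponding parts of a complete subject.

*Case 2: $n_c<\sqrt{n_2L}$.* Set $m=\lfloor n_2/K^2\rfloor$, $\tau=(L/m)^{1/4}$ and $R=\sqrt K/\tau$. For each $k\in S$ and $l\notin S$, take a donor $\xi_{kl}$ who observes both $k$ and $l$. These donors lie outside $I_S$, and they can be chosen distinct because $n_2\ge K^2m$. With $\kappa^2=1+(K-|S|)\tau^2$, put
$$\zeta^{(k)}=\sum_{l\notin S}\xi_{kl}^{(k)},\qquad u=u'=\frac{x_S+\tau\zeta}{\kappa},\qquad z'^{(l)}=\frac1\tau\sum_{k\in S}\xi_{kl}^{(l)}. \tag{3}$$
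Both $z^{(l)}$ and $z'^{(l)}$ have cross-covariance $\Sigma_{kl}/\kappa$ with $u^{(k)}$. By joint normality,
$$z'-z\ \text{ is independent of }\ u. \tag{4}$$
So $(u,z')$ acts as a complete case whose input has noise of order $\tau$ and whose label has noise of order $1/\tau$.

### 2.4. Sequential Imputation

Within a batch, we use defensive forecasting (Vovk, Takemura and Shafer 2005; Kakade and Foster 2008). Exponential weighting of orthogonality constraints follows Noarov et al. (2023). Solving each round by regret minimization is also known; see Farina and Perdomo (2026). We add the penalty $\psi(x)=e^{x^2/4}$ to handle unbounded data without an extra logarithm.

Let $\mathcal M$ index the missing predictors, and set $\theta=\sqrt{L/m}/16$ and $\gamma=32\theta R$. We keep weights $w_{jt}^+$, $w_{jt}^-$ and $w_t$ for $j\le p$ and $t\in\mathcal M$, all initially one. A bar denotes division by the total weight. For each subject in turn, we perform three steps.

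1. Put $\Lambda_{jt}=\bar w^+_{jt}-\bar w^-_{jt}$ and
$$D_t=\bar w_t+\sum_{j\le p}(\bar w^+_{jt}+\bar w^-_{jt})+\sum_{j\in\mathcal M}(\bar w^+_{tj}+\bar w^-_{tj}).$$

2. Draw $\omega$ uniformly from $(0,1]$ and define a map $\mathcal F$ as follows. Given an input $u$, let $g(f)=\Lambda^T(u,f)$, where $(u,f)\in\mathbb R^p$. Set
$$B_u=\max\{\|u\|_{\max},\,2\sqrt{\log(2+2/\gamma)}\},\qquad Q=\lceil64B_u^4/\gamma^4\rceil.$$
Starting from $f^1=0$, define $f^{q+1}$ by the scalar equations
$$\gamma D_t\,\psi'(f_t^{q+1})=q^{-1}\sum_{r\le q}g_t(f^r),\qquad t\in\mathcal M. \tag{5}$$
Return $\mathcal F(u)=f^{\lceil\omega Q\rceil}$.

3. Impute $z$ by $f=\mathcal F(u)$. With $f'=\mathcal F(u')$ and $\phi'=(u',f')$, update
$$w_{jt}^\pm\leftarrow w_{jt}^\pm\exp\{\pm\theta\phi'_j(z'_t-f'_t)/R\},\qquad w_t\leftarrow w_t\{1+\theta^2\psi(f_t)+\theta^2\psi(f'_t)\}.$$

The completed row is $(x_S,f)$. The number of scalar operations, counting an inversion of $\psi'$ as one, is polynomial in $n$, $p$ and the largest absolute observed entry.

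## 3. Theoretical Study

Let $\mathcal G$ be the set of covariance matrices with unit diagonal and smallest eigenvalue at least $1/4$. The lower bounds use the following conditions, in which $\pi_0>0$ is fixed.

**(B1)** Each modality has $p/K$ predictors. Every incomplete pattern that occurs has at least $\pi_0n$ subjects, and every pair of modalities is contained in such a pattern.

**(B2)** No subject lacks more than one modality.

Condition (B1) implies $K\ge3$ and $\pi_0n\le n_2\le n$. It allows $n_c=0$.

### 3.1. Lower Bounds for the Defect

**Theorem 1.** *Assume (B1). There is $c>0$, depending only on $K$ and $\pi_0$, such that the following hold for every imputation whenever $n\ge1/c$ and $n^{2/3}\le p\le e^{cn}$.*

*(a) $\sup_{\Sigma\in\mathcal G}E\Delta_+\ge c\,r_n$.*

*(b) If (B2) holds, then $\sup_{\Sigma\in\mathcal G}E\Delta\ge c\,r_n$.*

*(c) With or without (B2), $\sup_{\Sigma\in\mathcal G}E\Delta\ge c\min\{(L/n_c)^{1/2},(L/n)^{1/3}\}$.*

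**Remark 1.** When several patterns lack the same modality, an imputer can try to offset errors in one pattern by errors in another. Part (c) shows that this cannot restore the pairwise rate without complete cases.

### 3.2. Lower Bound for Regression

Fix $b\ge8$. Let $\mathcal B$ be the set of all vectors that solve
$$\min_{\operatorname{supp}(\beta)\subseteq\hat J}\ \frac1{2n}\|Y-\hat{\mathbf X}\beta\|_2^2+\lambda\|\beta\|_1 \tag{6}$$
for some $\lambda\ge0$ and some set $\hat J$ such that $\|\hat{\mathbf X}_t\|_2\le b\sqrt n$ for all $t\in\hat J\setminus J$.

This set always contains least squares on the true support. It also contains every Lasso, best-subset or refitted least squares estimate whose falsely selected columns obey the norm bound. An infimum over $\mathcal B$ therefore allows tuning with knowledge of $\beta^0$.

**Theorem 2.** *Assume (B1), (B2) and $p\ge K\lceil\sqrt n\rceil$. There is $c>0$, depending only on $K$, $\pi_0$ and $b$, with the following property for $n\ge1/c$. For every imputation there are $\Sigma\in\mathcal G$ and a nonrandom $\beta^0$, with two nonzero entries each of absolute value $1$ or $2$, such that*
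$$P\Big\{\inf_{\hat\beta\in\mathcal B}\|\hat\beta-\beta^0\|_1\ge\frac c{\sqrt{n_c+\sqrt n}}\Big\}\ge c.$$

**Remark 2.** The proof uses one cell, so the imputer may be told everything about $\Sigma$ except the scalar $\rho$. The support consists of $Z$ and one $X_{kr}$, and $\|\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\|_\infty\le1/2+o(1)$. Conditions (A1), (A2) and (A4) of Yu et al. therefore hold. The largest eigenvalue has order $\sqrt n$, which those conditions permit. For least squares on the true support, the bound also holds in $\ell_2$ norm.

**Remark 3.** The same instances are easy without imputation. With known support, $\tilde\Sigma_{JJ}^{-1}\tilde C_J$ has error $O_p(n^{-1/2})$. With unknown support, minimize $\|\beta\|_1$ subject to $\|\tilde C-\tilde\Sigma\beta\|_{\max}\le\lambda$. If $L=o(n)$, Theorem 1 of Yu et al. gives a $\lambda\asymp\sqrt{L/n}$ for which, with probability tending to one,
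$$\|\tilde C-\Sigma\beta^0\|_{\max}+\|\beta^0\|_1\|\tilde\Sigma-\Sigma\|_{\max}\le\lambda.$$
The error $\eta$ then satisfies $\|\Sigma\eta\|_{\max}\le4\lambda$ and $\|\eta\|_1\le2\sqrt s\|\eta\|_2$. Hence $\|\eta\|_1\le64s\lambda$.

**Remark 4.** Excluding the response is essential. An imputer who sees $Y$ can search for a completion whose Gram matrix and cross-products with $Y$ are within $O(\sqrt{L/n_2})$ of $\tilde\Sigma$ and $\tilde C$. With high probability $\mathbf X$ itself is such a completion. Theorem 2 also does not cover the estimating equations of Xue and Qu (2021), which are not of the form (6).

### 3.3. Attainability

**Theorem 3.** *Consider any design with $n_2\ge2K^2L$ and Gaussian predictors with any unit-diagonal covariance matrix. The imputation of Sections 2.3 and 2.4 satisfies*
$$E\Delta\le E\Delta_+\le C_K\,r_n,$$
*where $C_K$ depends only on $K$.*

In the range of Theorem 1, the minimax patternwise defect over $\mathcal G$ thus has order $r_n$ under (B1). The minimax defect has order $r_n$ under (B1) and (B2).

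**Theorem 4.** *In the setting of Theorem 3, suppose that $\Sigma\in\mathcal G$ and that each modality is observed in at least $\pi_0n$ subjects. For each $\alpha\in(0,1)$ there is $C=C(K,\pi_0,\alpha)$ with the following property. If $Csr_n\le1$ and $\lambda=C(1+\|\beta^0\|_1)r_n$, then with probability at least $1-\alpha$ every Lasso solution on the completed matrix satisfies*
$$\|\hat\beta-\beta^0\|_1\le Cs^2\lambda.$$

**Remark 5.** For bounded $s$ and $\|\beta^0\|_1$, Theorem 4 matches Theorem 2 up to a factor of order at most $\sqrt{\log p}$. We do not claim that its dependence on $s$ is optimal.

## 4. Two Designs

*Example 1.* Take the patterns $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ in equal numbers, with at most as many complete cases as there are subjects in one of these groups. These are the patterns in Figure 1 of Yu et al., and (B1) and (B2) hold for equally large modalities. In the range of Theorem 1, the minimax defect has the pairwise order $\sqrt{L/n_2}$ only if $n_c\asymp n_2$. Fewer than $\sqrt{n_2L}$ complete cases do not change its order at all.

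*Example 2.* The simulations and the ADNI analysis of Yu et al. use the patterns $\{1,2,3\}$, $\{1,2\}$, $\{1,3\}$ and $\{1\}$. Here $n_2=n_c$, so Theorem 3 gives a defect of order at most $\sqrt{L/n_2}$ for Gaussian predictors. The obstruction in Theorem 1 is absent from that design.

## 5. Conclusion

For Gaussian predictors under (B1) and (B2), and without complete cases, the advantage of pairwise covariances over response-free imputation is quadratic. In the range of Theorem 1, the best worst-case defect has order $(\log p/n)^{1/4}$, against a pairwise score error of order $(\log p/n)^{1/2}$.

Three questions remain open. Without (B2), we determine the rate of $\Delta_+$, but for $n_c=0$ we only place the exponent of $\Delta$ between $1/4$ and $1/3$. The lower bounds use a diverging largest eigenvalue and do not cover bounded spectra. Finally, (4) uses normality, and we do not know whether $r_n$ is attainable under tail conditions alone.

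## Appendix

### A.1. Information in One Cell

Assume (B1). Let $S$ be an incomplete pattern of largest cardinality among those that occur. Fix $l\notin S$ and write $I=I_S$. Then $a=|S|\ge2$, and a subject who observes all of $S$ either belongs to $I$ or is complete.

A star denotes conditional expectation given the observed predictors and the imputer's random numbers. By Jensen's inequality, $E\Delta\ge E\|M^*\|_{\max}$ and $E\Delta_+\ge E\|M_S^*\|_{\max}$.

**Lemma 1.** *For $T\subsetneq S$, the variance of $E(V\mid X_{kr}:k\in T,\ r\le d)$ is at most $a/d$. If $P_\rho$ is the law of all observed entries of one cell and $0<h\le1/4$, then*
$$1+\chi^2(P_{1/2-h},P_{1/2})\le\exp\{8h^2(n_c+an/d)\}.$$

*Proof.* Write $V_T$ for this conditional mean and $v_T$ for its variance. Clearly $v_\emptyset=0$ and $v_S=1$. Let $0<q=|T|<a$. By symmetry, $V_T$ is a multiple of $\sum_{k\in T,r}(F_k+e_{kr})$. Since $\sum_{k\in T}F_k$ has variance $q(a-q)/(a-1)$,
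$$v_T=\frac{q^2d/a}{d^2q(a-q)/(a-1)+qd}\le\frac ad.$$

The law of a subject who lacks modality $l$ does not depend on $\rho$. Consider a subject who observes $l$ and the part $T$ of $S$. Given the other observed entries, $Z\sim N(\rho V_T,1-\rho^2v_T)$. The likelihood ratio is therefore that of a standardized bivariate normal vector with correlation $\rho\sqrt{v_T}$.

The two principal components of this vector have variances $1\pm\rho\sqrt{v_T}$. Changing $\rho$ from $1/2$ to $1/2-h$ changes each by a relative amount of at most $2h\sqrt{v_T}$. For $|x|<1$,
$$1+\chi^2\{N(0,1+x),N(0,1)\}=(1-x^2)^{-1/2}.$$
The subject thus contributes a factor of at most $(1-4h^2v_T)^{-1}\le e^{8h^2v_T}$. Among subjects who observe $l$, only the complete ones have $T=S$. Multiplying over subjects proves the lemma. ∎

### A.2. Proof of Theorem 1

We use the standard mixture form of Le Cam's method (Tsybakov 2009). By decreasing $c$, we may take $n$ and $n/L$ as large as needed. All widths below satisfy $d\le2\sqrt{n/L}\le2p^{3/4}$.

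Form $N=\lfloor p/(Kd)\rfloor\ge p^{1/5}$ independent cells, and let the remaining predictors be independent standard normals. Under $P_0$, every cell has $\rho=1/2$. Under $P_\nu$, cell $\nu$ instead has $\rho=1/2-h$, where
$$h^2=\frac{L}{80(n_c+an/d)}\le\frac1{16}.$$
All these covariance matrices lie in $\mathcal G$. The $N$ likelihood ratios of the observed data are independent under $P_0$. Lemma 1 gives
$$\chi^2\Big(N^{-1}\sum_\nu P_\nu,\,P_0\Big)\le p^{1/10}/N\le p^{-1/10}.$$
Hence the mixture is within $1/8$ of $P_0$ in total variation.

*Part (a).* For each cell, define the observable quantities
$$A=\frac1n\sum_{i\in I}V_i\hat Z_i,\qquad B=\frac1n\sum_{i\in I}\hat Z_i^2,\qquad H=\frac1n\sum_{i\in I}V_i^2.$$
With $j$ ranging over the $ad$ predictors $X_{kr}$ of that cell,
$$(M_S^*)_{ZZ}=\rho A-B,\qquad \frac1{ad}\sum_j(M_S^*)_{jZ}=\delta(\rho H-A). \tag{7}$$
Set $c_0=\pi_0/8$ and $\epsilon=c_0\min(\delta,h)/2$. By a chi-square tail bound and $L\le cn$, the event that $H\ge\pi_0/2$ in every cell has $P_0$-probability at least $7/8$. Under $P_0$, this event and $\|M_S^*\|_{\max}\le\epsilon$ together imply, by (7), the observable event
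$$\mathcal A=\{A\ge c_0\ \text{ and }\ |A/2-B|\le\epsilon\ \text{ in every cell}\}. \tag{8}$$

There are two possibilities. If $P_0(\|M_S^*\|_{\max}>\epsilon)>1/2$, then $E_0\|M_S^*\|_{\max}\ge\epsilon/2$. Otherwise $P_0(\mathcal A)\ge3/8$, so $P_\nu(\mathcal A)\ge1/4$ for some $\nu$. On $\mathcal A$, the diagonal entry for $Z$ in cell $\nu$ has, under $P_\nu$, absolute value
$$|(1/2-h)A-B|\ge hc_0-\epsilon\ge\epsilon. \tag{9}$$
In either case the worst-case expectation is at least $\epsilon/4$. The choice $d=\lceil\sqrt{n/L}\rceil$ gives $\epsilon\asymp r_n$.

*Part (b).* Under (B2), only the subjects in $I$ lack modality $l$. So $M$ and $M_S$ have the same $Z$-columns. These are the only columns used in part (a).

*Part (c).* Take $d=\lceil(n/L)^{1/3}\rceil$, and let $I'\supseteq I$ be the set of all subjects who lack modality $l$. For $i\in I'$, the quantity $V_i^*$ is a function of the data that does not depend on $\rho$. Redefine
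$$A=\frac1n\sum_{i\in I'}V_i^*\hat Z_i,\qquad B=\frac1n\sum_{i\in I'}\hat Z_i^2,$$
so that $M^*_{ZZ}=\rho A-B$. By Lemma 1 and chi-square tail bounds, with $P_0$-probability at least $7/8$ every cell satisfies
$$H\ge\pi_0/2,\qquad \sum_{i\le n}V_i^{*2}\le2n,\qquad\sum_{i\in I'\setminus I}V_i^{*2}\le2an/d.$$
Work under $P_0$ on this event. Put $c_0=\pi_0^2/256$ and $\epsilon=\min(\delta^2,c_0h/2)$, and suppose $\|M^*\|_{\max}\le\epsilon$.

Let $\hat W_i$ be the average of the completed values of the $ad$ predictors $X_{kr}$. Averaging $M^*_{jt}$ over these predictors in both indices gives
$$n^{-1}\sum_i\hat W_i(\delta V_i^*-\hat W_i)\ge-\epsilon.$$
It follows that $n^{-1}\sum_i\hat W_i^2\le2\delta^2+2\epsilon\le4\delta^2$. Next average $M^*_{jZ}$ over $j$. Since $\hat W_i=\delta V_i$ on $I$, the Cauchy–Schwarz inequality gives
$$\delta^2\ge\frac1n\sum_{i\in I'}\hat W_i\Big(\frac{V_i^*}2-\hat Z_i\Big)\ge\frac{\delta\pi_0}4-\delta\sqrt{2a/d}-2\delta\sqrt B.$$
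For large $d$, this forces $B\ge c_0$, and then $A\ge2(B-\epsilon)\ge c_0$. So (8) holds with the new definitions. The argument leading to (9), applied to $M^*$, again yields a worst-case expectation of at least $\epsilon/4$. Finally, $\epsilon\asymp\min\{(L/n_c)^{1/2},(L/n)^{1/3}\}$. ∎

### A.3. Proof of Theorem 2

Use one cell of width $d=\lceil\sqrt n\rceil$, with the other predictors independent standard normals. Set
$$h^2=\frac1{16(n_c+an/d)},\qquad \epsilon=\frac{\pi_0}{16}\min(\delta,h)\asymp(n_c+\sqrt n)^{-1/2}.$$
By Lemma 1, $P_{1/2}$ and $P_{1/2-h}$ are within $1/2$ in total variation. Under (B2), the identities (7) hold for $M^*$.

Call one of the $ad$ indices $j=(k,r)$ *bad* if at least one of the following holds:

- $\max(\|\hat{\mathbf X}_j\|_2,\|\hat{\mathbf X}_Z\|_2)>b\sqrt n$;
- the submatrix of $M^*$ on $\{j,Z\}$ has an entry of absolute value at least $\epsilon$.

*Step 1: for one of the two values of $\rho$, some fixed $j$ is bad with probability bounded away from zero.*

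Let $\mathcal A$ be the event (8), with $A$ and $B$ as in part (a) and $c_0=\pi_0/8$. If $P_{1/2}(\mathcal A)\ge3/4$, then $P_{1/2-h}(\mathcal A)\ge1/4$. By (9), every index is bad on $\mathcal A$ when $\rho=1/2-h$.

Otherwise take $\rho=1/2$. Let $\mathbf U$ be the $|I|\times d$ matrix whose $(i,r)$ entry is the value of $a^{-1}\sum_kX_{kr}$ for subject $i$. Its entries are independent $N(0,1/(2a))$. With probability tending to one, $\|\mathbf U\|_{\rm op}\le2\sqrt n$ and $\pi_0/2\le H\le2$. So, with probability at least $1/8$, these bounds hold and $\mathcal A$ fails.

On that event, either every index is bad, or both $A<\pi_0/8$ and $\|\hat{\mathbf X}_Z\|_2\le b\sqrt n$. In the second case, put
$$v=n^{-1}\mathbf U^T(V_i/2-\hat Z_i)_{i\in I}.$$
Then $v_r=a^{-1}\sum_kM^*_{(k,r),Z}$ and $\|v\|_2\le2(1+b)$. By (7), $\sum_rv_r\ge\pi_0\delta d/8$. If $N_1$ coordinates of $v$ are at least $\pi_0\delta/16$, the Cauchy–Schwarz inequality gives
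$$\pi_0\delta d/16\le2(1+b)\sqrt{N_1}.$$
As $\delta^2d^2=d/(2a)$, the number $N_1$ is at least a constant multiple of $d$. Each such coordinate supplies a bad index. Averaging over $j$ completes Step 1.

*Step 2: a bad index forces a regression error.*

Fix $\rho$ and $j$ from Step 1. Consider the four vectors $\beta^{\sigma,q}$ with entry $\sigma q$ at $j$, entry $1$ at $Z$ and zeros elsewhere, where $\sigma=\pm1$ and $q\in\{1,2\}$. The matrix $\hat{\mathbf X}$ is the same for all four responses. Suppose that $j$ is bad, and let $m_0=\max(\|\hat{\mathbf X}_j\|_2,\|\hat{\mathbf X}_Z\|_2)$.

First let $m_0>b\sqrt n$. For one sign, $\beta^0=\beta^{\sigma,1}$ satisfies $\|\hat{\mathbf X}\beta^0\|_2\ge m_0$. Comparing any $\hat\beta\in\mathcal B$ with zero in (6) gives $\|\hat{\mathbf X}\hat\beta\|_2\le2\|Y\|_2$. Therefore
$$m_0\le2\|Y\|_2+m_0\|\hat\beta-\beta^0\|_1.$$
The response has variance $3+o(1)$, so $\|Y\|_2\le2\sqrt n$ for both signs with probability tending to one. On that event, the error is at least $1-4/b\ge1/2$.

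Now let $m_0\le b\sqrt n$. For $\beta^0=\beta^{\sigma,q}$, define
$$T_{\sigma,q}=n^{-1}(\sigma\hat{\mathbf X}_j-\hat{\mathbf X}_Z)^T(Y-\hat{\mathbf X}\beta^0).$$
Given the observed predictors and the imputer's random numbers, this is normal with mean
$$(qM^*_{jj}-M^*_{ZZ})+\sigma(M^*_{jZ}-qM^*_{Zj}).$$
If all four means were smaller than $\epsilon/3$ in absolute value, so would be both bracketed terms for $q=1,2$. All four entries would then be smaller than $\epsilon$ in absolute value, and $j$ would not be bad. So for one of the four vectors, $|T_{\sigma,q}|\ge\epsilon/3$ with conditional probability at least $1/2$.

If $\hat\beta\in\mathcal B$ has $\ell_1$ error less than one, its signs at $j$ and $Z$ are $\sigma$ and $1$. The optimality conditions for (6) then give $(\sigma\hat{\mathbf X}_j-\hat{\mathbf X}_Z)^T(Y-\hat{\mathbf X}\hat\beta)=0$, whatever the value of $\lambda$. Hence
$$|T_{\sigma,q}|=n^{-1}|(\sigma\hat{\mathbf X}_j-\hat{\mathbf X}_Z)^T\hat{\mathbf X}(\hat\beta-\beta^0)|\le2b^2\|\hat\beta-\beta^0\|_1.$$

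Combining the two cases, the probabilities that $\inf_{\mathcal B}\|\hat\beta-\beta^0\|_1\ge\epsilon/(6b^2)$ sum, over the four vectors, to at least $P(j\text{ is bad})/2-o(1)$. One of the four vectors therefore has the stated property. ∎

### A.4. Proof of Theorem 3

In each round, $D_t>0$, $\sum_tD_t\le2$, $\sum_j|\Lambda_{jt}|\le D_t$ and $\sum_{j,t}|\Lambda_{jt}|\le1$. Put $\Psi(f)=\gamma\sum_tD_t\psi(f_t)$.

**Lemma 2.** *For every input $u$ and every vector $\mu$, the output $f=\mathcal F(u)$ satisfies*
$$E_\omega\{g(f)^T(\mu-f)+\Psi(f)\}\le\Psi(\mu)+\gamma.$$

*Proof.* We have $\psi'(B_u)\ge B_u/\gamma$. Induction in (5) gives $\|f^q\|_{\max}\le B_u$, $|g_t(f^q)|\le B_uD_t$ and $\|g(f^q)\|_1\le B_u$. Since $\psi''\ge1/2$, comparing successive averages in (5) gives
$$\|f^{q+1}-f^q\|_{\max}\le4B_u/(\gamma q).$$

Let $\Xi_q(\mu)=g(f^q)^T\mu-\Psi(\mu)$. By (5), $f^{q+1}$ maximizes $\Xi_1+\dots+\Xi_q$. Induction on the number of terms, as in Kalai and Vempala (2005), gives $\sum_{q\le Q}\Xi_q(\mu)\le\sum_{q\le Q}\Xi_q(f^{q+1})$. Because $f^1=0$ minimizes $\Psi$,
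$$\sum_{q\le Q}\{\Xi_q(\mu)-\Xi_q(f^q)\}\le\sum_{q\le Q}g(f^q)^T(f^{q+1}-f^q)\le\frac{8B_u^2\sqrt Q}{\gamma}\le\gamma Q.$$
Divide by $Q$. ∎

**Lemma 3.** *For one batch, let $\phi_i=(u_i,f_i)$ and $\Gamma=\|\sum_i\phi_i(z_i-f_i)^T\|_{\max}$. Then $E\Gamma\le CR\sqrt{mL}$ for an absolute constant $C$.*

*Proof.* In both cases of Section 2.3 we have $m\ge L$, so $\theta\le1/16$. The quadruples $(u_i,z_i,u_i',z_i')$ are independent and identically distributed, and $u$ and $u'$ have the same law. Put $\mu=E(z'\mid u')$. The coordinates of $u$, $u'$, $z$, $z'/R$ and $\mu$ are centered normal with variance at most one. For $\mu$ in Case 2, this follows from (4). Each such coordinate therefore satisfies $E\psi\le\sqrt2$.

We need one scalar inequality. For $0<\vartheta\le1/8$, the exponential series gives $e^{\vartheta y}\le1+\vartheta y+64\vartheta^2e^{|y|/8}$. If $y=\pm x_1(x_2-x_3)$, then $|y|\le x_1^2+x_2^2/2+x_3^2/2$. By convexity,
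$$e^{\vartheta y}\le1+\vartheta y+32\vartheta^2\{\psi(x_1)+\psi(x_2)+\psi(x_3)\}. \tag{10}$$

*The total weight.* Let $\Phi_i$ be the total weight after round $i$, and let $E_i$ denote expectation given the earlier rounds. Conditionally, $f$ and $f'$ have the same law, and $\psi(f_t)\le\psi(B_u)$ is integrable. Apply (10) to each exponential update, using $\psi(f'_t/R)\le\psi(f'_t)$ and $\gamma=32\theta R$. With $g$ formed from the input $u'$,
$$E_i\frac{\Phi_i}{\Phi_{i-1}}\le1+\frac\theta R\,E_i\{g(f')^T(\mu-f')+\Psi(f')\}+C\theta^2.$$
By Lemma 2, the expectation on the right is at most $(2\sqrt2+1)\gamma$. So the whole expression is at most $1+C'\theta^2$. The initial weight is at most $3p^2$, and there are at most $m$ rounds. By Jensen's inequality, the final total weight $\Phi$ satisfies $E\log\Phi\le CL$.

Write
$$y_{ijt}=\phi_{ij}(z_{it}-f_{it})/R,\qquad y'_{ijt}=\phi'_{ij}(z'_{it}-f'_{it})/R,\qquad \ell(x)=\log\{1+\theta^2\psi(x)\}.$$
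Each weight is at most $\Phi$. Hence each of
$$\theta\max_{j,t}\Big|\sum_iy'_{ijt}\Big|,\qquad \max_t\sum_i\ell(f_{it}),\qquad \max_t\sum_i\ell(f'_{it}) \tag{11}$$
has expectation at most $CL$. If $\xi_i$ is a fixed coordinate of $u_i$, $u_i'$, $z_i$ or $z_i'/R$, then $E\exp\{\sum_i\ell(\xi_i)\}\le e^{\sqrt2\theta^2m}$. So the maximum of $\sum_i\ell(\xi_i)$ over these $2p$ coordinates also has expectation at most $CL$.

*From training pairs to missing values.* Given the earlier rounds and $\omega$, the variable $d_{ijt}=\theta(y_{ijt}-y'_{ijt})$ is symmetric. In Case 1 it is a difference of independent copies. In Case 2 it equals $\theta\phi_{ij}(z_{it}-z'_{it})/R$, and (4) applies. Since $e^x/\cosh x=1+\tanh x$, each product $\prod_ie^{\pm d_{ijt}}/\cosh d_{ijt}$ has mean one. Consequently,
$$E\max_{j,t}\Big|\sum_id_{ijt}\Big|\le\log(2p^2)+E\max_{j,t}\sum_i\log\cosh d_{ijt}. \tag{12}$$

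By convexity, $2\log\cosh d_{ijt}\le\log\cosh(2\theta y_{ijt})+\log\cosh(2\theta y'_{ijt})$. Inequality (10) with $\vartheta=2\theta$ gives
$$\log\cosh(2\theta y_{ijt})\le128\{\ell(\phi_{ij})+\ell(z_{it}/R)+\ell(f_{it})\},$$
and the same holds with primes. The bounds just proved show that the right side of (12) is at most $CL$. Adding the first quantity in (11) gives $\theta E\Gamma/R\le CL$. ∎

*Completion of the proof.* In Case 1, the contribution of a batch to $nM_S$ has max norm $\Gamma$. Its expectation is at most $Cm\sqrt{L/m}$.

In Case 2, the rows indexed by missing predictors are again bounded by $\Gamma$. For an observed predictor, $x_{ij}=\kappa u_{ij}-\tau\zeta_{ij}$. The identity
$$f^2+(z-f)^2=z^2-2f(z-f) \tag{13}$$
gives $\sum_i(z_{it}-f_{it})^2\le\sum_iz_{it}^2+2\Gamma$. Hence
$$\Big|\sum_ix_{ij}(z_{it}-f_{it})\Big|\le\kappa\Gamma+\frac\tau2\Big(\sum_i\zeta_{ij}^2+\sum_iz_{it}^2+2\Gamma\Big).$$
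The maximum of $p$ chi-square variables with at most $m$ degrees of freedom has expectation at most $C(m+L)$. So the expected max norm of the batch's contribution is at most
$$C_K(\sqrt{mL}/\tau+\tau m)=2C_K\,m(L/m)^{1/4}.$$

There are at most $n/m+2^K\le(1+2^K)n/m$ batches. Summing their expectations requires no independence between batches. Dividing by $n$ and using the value of $m$ in each case proves the theorem. ∎

### A.5. Proof of Theorem 4

Let $S_j$ be the set of subjects who observe predictor $j$. Note that $\sqrt{L/n}\le\sqrt2\,r_n$. By (13), $\|\hat{\mathbf X}_j\|_2^2\le\|\mathbf X_j\|_2^2+2n\Delta$. Also, $\varepsilon$ is independent of $(\mathbf X,\hat{\mathbf X})$.

Apply Theorem 3 with Markov's inequality, together with Bernstein's inequality and the normal tail bound. For some $C_1=C_1(K,\alpha)$ and all sufficiently large $C$, with probability at least $1-\alpha$ we have $\max_j\|\mathbf X_j\|_2^2\le2n$ and each of
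$$\Delta_+,\qquad \frac1n\|\hat{\mathbf X}^T\varepsilon\|_{\max},\qquad\max_{j,t}\frac1n\Big|\sum_{i\in S_j}(x_{ij}x_{it}-\Sigma_{jt})\Big|$$
is at most $C_1r_n$.

On this event, the score (1) has max norm at most $\lambda/2$. With $\eta=\hat\beta-\beta^0$, comparing the Lasso criterion at $\hat\beta$ and $\beta^0$ gives
$$n^{-1}\|\hat{\mathbf X}\eta\|_2^2\le3\lambda\|\eta_J\|_1-\lambda\|\eta_{J^c}\|_1.$$
Thus $\|\eta\|_1\le4\sqrt s\|\eta\|_2$. Since $\eta^T\Sigma\eta\ge\|\eta\|_2^2/4$, some $j$ satisfies $|(\Sigma\eta)_j|\ge\|\eta\|_1/(64s)$.

The set $S_j$ is a union of pattern groups on which $\hat x_{ij}=x_{ij}$, and $|S_j|\ge\pi_0n$. For large $C$, therefore,
$$\Big|\frac1n\sum_{i\in S_j}x_{ij}\,\hat x_i^T\eta\Big|\ge\Big(\frac{\pi_0}{64s}-2C_1r_n\Big)\|\eta\|_1\ge\frac{\pi_0}{128s}\|\eta\|_1.$$
By the Cauchy–Schwarz inequality, the left side is at most $\sqrt{6\lambda\|\eta\|_1}$. Hence $\|\eta\|_1\le6(128s/\pi_0)^2\lambda$. ∎
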